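# Exact Optimal Estimation in Finite Time Through Self-Confidence Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents pools uncorrelated noisy measurements by French–DeGroot averaging. The relative influence weights are fixed, so each agent controls only her self-confidence. Suitable constant self-confidence values are known to make all opinions converge to the minimum-variance linear estimate. We ask whether, by varying these values over time, the agents can hold that estimate exactly after finitely many rounds. We prove that they can on every strongly connected network, directed or not, whatever its weights. The number of rounds is, up to polynomial and logarithmic factors, at most the maximal hitting time of the network. We then determine how low self-confidence has to fall. Unless the underlying graph is bipartite or a ring, given lower bounds on self-confidence allow exact estimation if and only if the corresponding update matrix has a nonpositive principal minor. This criterion reduces to an eigenvalue test on reversible networks and is NP-complete to decide in general.

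**Keywords:** opinion dynamics, wisdom of crowds, finite-time consensus, P-matrices.

## 1. Introduction

A crowd can estimate an unknown quantity better than any of its members, provided that their guesses are combined with the right weights. When the guesses are combined by repeated local averaging (French, 1956; DeGroot, 1974), the weights reflect network position, and the result may be poor (Golub and Jackson, 2010).

Como, Fagnani and Proskurnikov (2022) showed that one parameter per agent repairs this. In their model an agent cannot change the proportions in which she listens to her neighbors, but she chooses the weight on her own opinion. They found a segment of self-confidence profiles under which all opinions tend to the best linear unbiased estimate, and identified it with the set of strict Nash equilibria of a game. They later proved that asynchronous best responses converge to this segment (Como et al., 2025). In both papers the optimal estimate is obtained as a limit of the discussion.

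In this paper, we ask whether self-confidence alone can bring the discussion to an end. We let each agent change her self-confidence from round to round, within $[0,1]$, according to a schedule fixed before the measurements are taken. We require that, after finitely many rounds, everybody hold the optimal estimate exactly.

The finite-time consensus schemes known to us need more freedom than these agents have. Some use memory (Sundaram and Hadjicostis, 2008). Others choose the active links or their weights anew in each round (Ko, 2010; Shi et al., 2016). In particular, Hendrickx, Shi and Johansson (2015) achieve exact averaging on every connected undirected graph with freely chosen stochastic matrices having positive diagonals. They also show that a directed graph needs an even cycle for this. The spectral schemes of Kibangou (2012) and Hendrickx et al. (2014) do keep the relative weights fixed. They remove an eigenvalue $\lambda$ by giving all agents the self-confidence $-\lambda/(1-\lambda)$, which lies in $[0,1]$ only if $\lambda$ is real and nonpositive.

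Our main contribution consists of two theorems. Theorem 1 states that no such extra freedom is needed: every strongly connected network, with any weights, admits an exact schedule. Theorem 2 determines which lower bounds on self-confidence are compatible with exactness. The answer depends on the weights, and not only on the graph. It shows that the only obstruction is the invertibility of all the admissible update matrices.

Section 2 sets up the problem. Section 3 states the results and illustrates them, and Section 4 contains the proofs. Section 5 lists what remains open.

## 2. Problem setup

### 2.1 Notation and graph-theoretic notions

We write $\mathbf 1$ for the all-one column, $\delta^i$ for the $i$th unit vector, $[z]$ for the diagonal matrix with diagonal $z$, and $M'$ for the transpose of $M$. Inequalities and positive parts $(\cdot)_+$ of vectors are entrywise. The principal submatrix of $M$ on a nonempty set $\mathcal S$ is $M_{\mathcal S}$, and its determinant is a *principal minor*. All constants in $O(\cdot)$ are absolute.

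The graph $\mathcal G_Q$ of a row-stochastic matrix $Q$ has a link $(i,j)$ whenever $i\neq j$ and $Q_{ij}>0$. We then call $j$ an *out-neighbor* of $i$. Forgetting directions gives a simple undirected graph $\overline{\mathcal G}_Q$. An undirected graph is a *ring* if it consists of a single cycle.

For irreducible $Q$, let $D$ be the diameter of $\mathcal G_Q$ and $p$ the smallest positive entry of $Q$. Let $\tau$ be the largest expected time that the Markov chain $Q$ takes to go from one node to another. If $Q^{(j)}$ is $Q$ without row and column $j$, the row sums of $(Q^{(j)})^t$ are the probabilities of avoiding $j$ for $t$ steps. Summing over $t$, and using Markov's inequality on blocks of $\lceil2\tau\rceil$ steps, gives
$$
\big\|(I-Q^{(j)})^{-1}\big\|_\infty\le\tau,\qquad \big\|(Q^{(j)})^t\big\|_\infty\le 2^{-\lfloor t/\lceil 2\tau\rceil\rfloor}. \tag{1}
$$
Any node is hit within $D$ steps with probability at least $p^D$, so $\tau\le Dp^{-D}$.

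### 2.2 Opinion dynamics with scheduled self-confidence

There are $n\ge3$ agents. Their *influence matrix* $P$ is row-stochastic and irreducible, with zero diagonal. We do not assume aperiodicity. A self-confidence profile $z\in[0,1]^n$ defines the update matrix
$$
W(z)=[z]+(I-[z])P .
$$
A *schedule* of length $T$ is a sequence of profiles $z(0),\dots,z(T-1)$. Opinions follow $x(t+1)=W(z(t))x(t)$, so that
$$
x(T)=\Phi\,x(0),\qquad \Phi=W(z(T-1))\cdots W(z(0)).
$$

### 2.3 The finite-time estimation problem

The initial opinions are $x_i(0)=\theta+\xi_i$. Here $\theta$ is unknown, and the errors $\xi_i$ are uncorrelated, with mean zero and variances $\sigma_i^2>0$. Put
$$
V^*=\Big(\sum_j\sigma_j^{-2}\Big)^{-1},\qquad \mu_i=\frac{V^*}{\sigma_i^2},\qquad \mu_{\min}=\min_i\mu_i .
$$
Since $\Phi$ is stochastic, the final opinion of agent $i$ is unbiased, with variance
$$
\upsilon_i=\sum_j\Phi_{ij}^2\sigma_j^2=V^*+\sum_j(\Phi_{ij}-\mu_j)^2\sigma_j^2 . \tag{2}
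$$

**Definition 1.** A schedule is *exact* if $\upsilon_i=V^*$ for every agent $i$, that is, if $\Phi=\mathbf 1\mu'$. The least length of an exact schedule is denoted by $T^*$.

**Remark 1.** A constant schedule can be exact only if $W(z)$ has $n-1$ zero eigenvalues. A schedule in which all agents share the same value in each round can be exact only if every eigenvalue of $P$ other than $1$ is real and nonpositive. In general, self-confidence must therefore vary both in time and across agents.

## 3. Main results

The first theorem answers our question for all networks.

**Theorem 1.** *For every irreducible influence matrix $P$ and all variances $\sigma_i^2>0$, an exact schedule exists. Moreover, for an absolute constant $C$,*
$$
\mu_{\min}\,\tau\ \le\ T^*\ \le\ C\,\tau\Big(n^2D^3\log\frac2p+\log\frac1{\mu_{\min}}\Big).
$$

The schedules of Theorem 1 sometimes ask an agent to disregard her own opinion entirely. The second theorem describes what happens when each agent $i$ refuses to go below a floor $\underline z_i$.

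**Theorem 2.** *Let $P$ be an irreducible influence matrix such that $\overline{\mathcal G}_P$ is neither bipartite nor a ring, and let $\underline z\in[0,1)^n$. For all variances $\sigma_i^2>0$:*

*(i) an exact schedule with $z(t)\ge\underline z$ for all $t$ exists if and only if $W(\underline z)$ has a nonpositive principal minor;*

*(ii) an exact schedule with $z(t)>\underline z$ for all $t$ exists if and only if $W(\underline z)$ has a negative principal minor. In this case there is one with $\underline z<z(t)<\mathbf 1$ for all $t$.*

If $P$ is aperiodic, then $\overline{\mathcal G}_P$ is not bipartite. Hence Theorem 2 covers all the networks of Como et al. (2022) except rings. We record two consequences of the theorems.

**Corollary 1.** *Let $T\ge T^*$, and let each agent $i$ choose $z_i(0),\dots,z_i(T-1)$ to minimize $\upsilon_i$. The Pareto-optimal schedules of this game are the exact ones, and all of them are Nash equilibria.*

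*Proof.* Appending rounds preserves exactness, so exact schedules of length $T$ exist. By (2), they are precisely the schedules that minimize all costs at once. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, let $-\lambda_*$ be the smallest real eigenvalue of any principal submatrix of $P$. Then*
$$
\max_{\text{exact schedules}}\ \min_{i,t}\ z_i(t)=\frac{\lambda_*}{1+\lambda_*}. \tag{3}
$$
*If $P$ is reversible, then $-\lambda_*$ is the smallest eigenvalue of $P$.*

*Proof.* The zero diagonal gives $\lambda_*\ge0$. For $\underline z=\frac{\lambda}{1+\lambda}\mathbf 1$, the principal minors of $W(\underline z)$ are positive multiples of the monic polynomials $\det(\lambda I+P_{\mathcal S})$. All of these are positive for $\lambda>\lambda_*$, and one vanishes at $\lambda_*$. Now apply Theorem 2(i). A reversible $P$ is diagonally similar to a symmetric matrix, so the last claim follows by interlacing. ∎

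Three propositions mark the limits of these results. On the complete graph with equal weights and equal variances, the single profile $z=\mathbf 1/n$ is exact. The first proposition shows that arbitrarily small changes of the weights destroy this. A power of $n$ is therefore unavoidable in the upper bound of Theorem 1.

**Proposition 1.** *For Lebesgue-almost every influence matrix $P$ on the complete graph, $T^*\ge(n-1)/\sqrt n$ for all variances.*

For reversible $P$, the matrix $W(\underline z)$ is also reversible, so the criteria of Theorem 2 depend only on the sign of its smallest eigenvalue. In general they are hard to check.

**Proposition 2.** *Given rational $P$ and $\underline z$ as in Theorem 2, deciding whether an exact schedule with $z(t)\ge\underline z$ exists is NP-complete, even on complete graphs. The same holds for $z(t)>\underline z$.*

Finally, rings are a true exception to Theorem 2.

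**Proposition 3.** *Let $n\ge5$ be odd and $P_{i,i\pm1}=1/2$, with indices modulo $n$. No exact schedule has all its values above $1/3$, although the right-hand side of (3) exceeds $1/3$.*

### 3.1 Numerical examples

The four-agent example of Como et al. (2022) is
$$
P=\begin{bmatrix}0&0.1&0.2&0.7\\0.25&0&0.25&0.5\\0.5&0.5&0&0\\0.2&0&0.8&0\end{bmatrix}.
$$
Here $\det(\lambda I+P)=(\lambda+1)(\lambda^3-\lambda^2+0.61\lambda-0.0825)$ has two nonreal roots, so neither kind of schedule in Remark 1 is exact. For pairs of agents, $\det(\lambda I+P_{\mathcal S})=\lambda^2-P_{ij}P_{ji}$, with $P_{ij}P_{ji}\le0.14$. For triples we have:

| $\mathcal S$ | $\det(\lambda I+P_{\mathcal S})$ |
|---|---|
| $\{1,2,3\}$ | $\lambda^3-0.25\lambda+0.0375$ |
| $\{1,2,4\}$ | $\lambda^3-0.165\lambda+0.01$ |
| $\{1,3,4\}$ | $\lambda^3-0.24\lambda+0.28$ |
| $\{2,3,4\}$ | $\lambda^3-0.125\lambda+0.2$ |

The largest real root is $\lambda_*\approx0.393$ and comes from $\{1,2,3\}$. The highest common floor that allows exact estimation is therefore about $0.282$. Agent 4 does not enter the critical minor, so her own floor can be raised as close to $1$ as she likes.

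Next, take the directed cycle $1\to2\to\dots\to6\to1$ with the extra links $(3,1)$ and $(6,4)$. The only nonzero proper principal minors of $P$ come from the two triangles and are positive, while $\det P=1-P_{34}-P_{61}$. Exact estimation with strictly positive self-confidence is thus possible if and only if $P_{34}+P_{61}>1$. The same graph, with the same even cycle, gives both answers.

## 4. Proofs

We first show how to bring one given vector to zero, by arranging its signs and then its magnitudes. Repeating this makes $\Phi$ a rank-one matrix, and an initial phase corrects the weights. The vectors steered below serve only to design the schedule and are unrelated to the measurements.

In the lemmas, $Q$ is any irreducible stochastic matrix, possibly with a nonzero diagonal, and rounds use $W_Q(z)=[z]+(I-[z])Q$. One round can take $x$ to $\hat x$ if and only if each $\hat x_i$ lies between $x_i$ and $(Qx)_i$.

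### 4.1 Steering the signs of a vector

Call $x$ *mixed* if it has a positive and a negative entry. Its *spread* is $R(x)=\|x\|_\infty/\min_{x_i\ne0}|x_i|$. An agent cannot choose which neighbor to follow, but the next lemma lets the group make either sign prevail.

**Lemma 1.** *Let $x$ be mixed, $m=\min_{x_i\neq0}|x_i|$ and $\eta=pm/4$. In $O(\tau\log(2R(x)/p))$ rounds one can reach a vector $\bar x$ with the same signs as $x$, whose positive entries lie in $[m,2m]$ and whose negative entries lie in $[-2\eta,-\eta]$. Every agent $i$ with a positive out-neighbor then has $(Q\bar x)_i\ge2\eta$.*

*Proof.* Let each positive agent repeatedly move to
$$
\hat x_i=\max\{m,\min\{x_i,(Qx)_i\}\},
$$
while the others stand still. This is admissible because $x_i\ge m$ throughout. The vector $d=(x-m\mathbf 1)_+$ satisfies $\hat d\le Qd$ and always vanishes at a fixed negative agent $j$. By (1), $\|d\|_\infty\le m$ after $O(\tau\log(2R(x)))$ rounds.

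Next apply the same procedure to $-x$, with $\eta$ in place of $m$. This takes $O(\tau\log(2R(x)/p))$ rounds. Finally, an agent with a positive out-neighbor has $(Q\bar x)_i\ge pm-2\eta=2\eta$. ∎

Suppose that $j$ is an out-neighbor of $i$ and $x_i<0<x_j$. After Lemma 1, one more round takes agent $i$ to $\eta$, or to $0$, while the others stand still. The case $x_j<0<x_i$ is symmetric. So whenever $i$ has an out-neighbor $j$ of the opposite sign, two *moves* are available, and neither changes any other sign:

- $i$ *copies* $j$, that is, takes the sign of $j$;
- $i$ is *cleared*, that is, set to zero.

Copying between equal signs means doing nothing. After any other move the spread is at most $8/p$. Hence $N$ moves starting from $x$ take
$$
O\big(\tau\log R(x)+N\tau\log(2/p)\big) \tag{4}
$$
rounds.

Signs can also be copied against the direction of a link. This device is known from the theory of flow semigroups (Horváth et al., 2017).

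**Lemma 2.** *Let $x$ have no zero entries and let $\{i,j\}$ be an edge of $\overline{\mathcal G}_Q$. With $O(D^2)$ moves, $i$ can be given the sign of $j$ so that all other signs end as they began.*

*Proof.* If $(i,j)$ is a link, one move suffices. Otherwise $(j,i)$ is a link, and it lies on a directed cycle $j=v_0,\ i=v_1,\ v_2,\dots,v_\ell,\ v_0$ with $2\le\ell\le D$. Let $v_1,\dots,v_\ell,v_0$, in this order, copy their successors. On the cycle this changes the signs as follows:
$$
(s_0,s_1,s_2,\dots,s_\ell)\mapsto(s_2,s_2,s_3,\dots,s_\ell,s_0).
$$
The $\ell$ signs at $v_0,v_2,\dots,v_\ell$ are shifted cyclically, and $v_1$ ends in agreement with $v_0$. Perform this sweep $\ell$ times. ∎

By repeating Lemma 2 we can *carry* a sign along any path of $\overline{\mathcal G}_Q$, overwriting only the nodes of that path. The next proof uses a branching node as a siding, as in pebble motion (Kornhauser et al., 1984).

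**Lemma 3.** *Suppose that $\overline{\mathcal G}_Q$ has a node $o$ of degree at least three. Let $y\ne0$ be such that no proper two-coloring of $\overline{\mathcal G}_Q$ by signs agrees with the signs of $y$ on its support. From any mixed vector without zero entries, $O(nD^3)$ moves lead to a vector with the same signs and the same zeros as $y$.*

*Proof.* For each $i$ outside the support of $y$, choose an out-neighbor $f(i)$ that is closer to the support in $\mathcal G_Q$. Extend the signs of $y$ to $s\in\{+,-\}^n$ by $s_i=-s_{f(i)}$. Once $s$ has been produced, the agents outside the support can be cleared in order of decreasing distance from it. It therefore suffices to produce $s$.

Fix a breadth-first spanning tree of $\overline{\mathcal G}_Q$ rooted at $o$. Its depth is at most $D$. By assumption, some edge $\{a,b\}$ has $s_a=s_b$. Label it so that $a$ is no deeper than $b$. Then the tree path $o=v_0,\dots,v_k=a$ avoids $b$.

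Define $\tilde s$ on the nodes other than $o$ by $\tilde s_{v_h}=s_{v_{h-1}}$ for $1\le h\le k$, and $\tilde s=s$ elsewhere. From $\tilde s$ we obtain $s$ by giving $v_0$ the sign of $v_1$, then $v_1$ that of $v_2$, and so on, and finally $a$ that of $b$. It therefore suffices to produce $\tilde s$, with any sign at $o$.

Call the children of $o$ *gates*, and the subtrees rooted at them *branches*. There are at least three gates, and a sign can be carried from one to another through $o$. We proceed in three steps.

1. *Put both signs on the gates.* If all gates agree, carry the opposite sign along the tree from a node that has it to a nearest gate.

2. *Fill the branches one at a time.* Given a branch, first make both signs appear on the other gates. If those gates all agree, the gate of this branch has the opposite sign, and we carry it to one of them. Now treat the non-gate nodes of the branch in order of decreasing depth, carrying the required sign to each from one of the other gates. No finished node is overwritten, and both signs remain on the gates.

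3. *Set the gates.* If $\tilde s$ is constant on the gates, carry that sign from a gate that has it to the others. Otherwise choose gates $g^+$ and $g^-$ on which $\tilde s$ is $+$ and $-$, respectively. If they currently agree, fetch the missing sign from another gate. If both are wrong, exchange their signs through a third gate. Then set the remaining gates from $g^+$ and $g^-$.

In total we carried $O(n)$ signs along paths of length $O(D)$, which takes $O(nD^3)$ moves. ∎

### 4.2 Construction of exact schedules

The first half of the next proof is the rank reduction familiar from synchronizing automata. The second half adds a final correction to the filling scheme for Markov chains (see Lovász and Winkler, 1995).

**Lemma 4.** *Let $\mathcal A$ be $[0,1]^n$ or $(0,1)^n$. Suppose that every mixed vector without zero entries and with spread at most $2n$ can be brought to $0$ using profiles in $\mathcal A$. Then there is an exact schedule with profiles in $\mathcal A$. If $T_0$ rounds suffice for each such vector, its length can be taken to be at most $(n-1)T_0+O(\tau\log(2\tau/\mu_{\min}))$.*

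*Proof.* Start with the empty schedule. While its matrix $\Phi$ has rank at least two, the range of $\Phi$ contains $\mathbf 1$ and a nonconstant vector $w$. Let $c$ be the midpoint of the largest gap between consecutive values of $w$. Then $w-c\mathbf 1$ is in the range, is mixed, has no zero entries, and has spread at most $2n$. Appending a schedule that brings it to $0$ lowers the rank. After at most $n-1$ repetitions we have $\Phi=\mathbf 1\nu'$ for some probability vector $\nu$.

It remains to find profiles $z^1,\dots,z^k\in(0,1)^n$ such that
$$
\nu'W_Q(z^1)\cdots W_Q(z^k)=\mu'.
$$
Running $z^k,\dots,z^1$ before the schedule above then gives the matrix $\mathbf 1\mu'$.

Multiplication of a probability row $u'$ by $W_Q(z)$ takes $u$ to $\hat u=u-q+Q'q$, where $q_i=(1-z_i)u_i$. Any $q$ with $0\le q\le u$ can be chosen. Start at $u=\nu$ and repeatedly choose $q=(u-\mu)_+$. Then
$$
\hat u-\mu=Q'q-(\mu-u)_+ .
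$$
Thus $\hat q\le Q'q$, and an inequality $u_i\ge\mu_i$ persists once it holds. If $u\ne\mu$ after $t$ steps, some $j$ has $u_j<\mu_j$, and so $q_j$ has been zero throughout. By (1),
$$
\|u-\mu\|_1=2\|q\|_1\le2\cdot2^{-\lfloor t/\lceil2\tau\rceil\rfloor}.
$$
After $O(\tau\log(2\tau/\mu_{\min}))$ steps we therefore have
$$
(\tau+1)\|u-\mu\|_1<\mu_{\min}. \tag{5}
$$
This inequality is strict, so it survives a small perturbation of all the profiles into $(0,1)^n$.

Since $\mathbf 1'(u-\mu)=0$, the solutions of $(I-Q')q=u-\mu$ form a line parallel to the invariant distribution $\pi>0$ of $Q$. Take the solution whose least entry, say $q_j$, is zero. Deleting equation $j$ and using (1) and (5), we get
$$
\|q\|_1\le\tau\|u-\mu\|_1<\min_i u_i .
$$
Adding a small positive multiple of $\pi$ gives a solution with $0<q<u$. The profile $z_i=1-q_i/u_i$ lies in $(0,1)^n$ and takes $u$ to $\mu$. ∎

**Proof of Theorem 1.** Take $Q=P$. Let $x$ be mixed, without zero entries, and with spread at most $2n$. We show that $x$ can be brought to $0$ in $T_0=O(nD^3\tau\log(2/p))$ rounds. The upper bound then follows from Lemma 4 and $\log\tau\le D\log(2/p)$.

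*Case 1: $\overline{\mathcal G}_P$ has a node of degree at least three.* If the graph is not bipartite, put $y=\delta^1$. If it is bipartite, put $y=\delta^a-\delta^b$ for two distinct nodes on the same side. In both cases Lemma 3 applies and leads to a vector $\hat x$ with the same support as $y$. This support contains no link and $P$ has zero diagonal, so $P\hat x$ vanishes on it. One more round reaches $0$, and (4) gives the required $T_0$.

*Case 2: $\overline{\mathcal G}_P$ is a path or a ring.* By strong connectivity, all edges of a path are two-way, and all one-way edges of a ring have the same orientation. We can thus number the agents so that $(i,i+1)$ is a link for every $i<n$ and, on a ring, $(n,1)$ is a link too.

Let $\omega_k$ be the sign pattern $(-,\dots,-,+,0,\dots,0)$ with the $+$ in position $k$. Replacing $x$ by $-x$ if necessary, assume $x_n>0$. Carrying a negative sign over the nodes $1,\dots,n-1$ produces $\omega_n$ in $O(nD^2)$ moves. For $k\ge2$ we pass from $\omega_k$ to $\omega_{k-1}$ as follows.

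- On a ring with $k=n$, let $n-1$ copy $n$. Then clear $n$, whose out-neighbor $1$ is negative.
- In all other cases, no out-neighbor of $k$ other than $k-1$ has a nonzero entry. Apply Lemma 1. Then, in a single round, move agent $k-1$ to $\eta$ and agent $k$ to $(P\bar x)_k=P_{k,k-1}\bar x_{k-1}$. If $P_{k,k-1}=0$, we have reached $\omega_{k-1}$. Otherwise $k$ is negative and has the positive out-neighbor $k-1$, so we clear her.

After each of these operations the spread is at most $8/p^2$, so the count (4) still applies. From $\omega_1$, one round with $z_1=0$ and all other agents standing still reaches $0$.

*Lower bound.* Take an exact schedule of length $T$. The entry $\Phi_{ij}$ is the probability that a certain walk started at $i$ ends at $j$. In each of $T$ rounds, this walk either waits or takes a step of the chain $P$. Hence, from every node, the chain $P$ hits $j$ within $T$ steps with probability at least $\mu_j$. The expected hitting time of $j$ is then at most $T/\mu_j$, which gives $T\ge\mu_{\min}\tau$. ∎

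### 4.3 The role of principal minors

The determinant is linear in each row, so
$$
\det W_Q(z)=\sum_{\mathcal S}\ \det Q_{\mathcal S}\prod_{i\in\mathcal S}(1-z_i)\prod_{i\notin\mathcal S}z_i , \tag{6}
$$
where the sum runs over all subsets and $\det Q_\emptyset=1$. Part (a) below is the classical sign-reversal property of Fiedler and Pták (1962).

**Lemma 5.** *(a) If $Q$ has a nonpositive principal minor, then some $y\neq0$ satisfies $y_i(Qy)_i\le0$ for all $i$.*

*(b) If $Q$ has a negative principal minor, then some $y$ satisfies $y_i(Qy)_i<0$ for all $i$.*

*Proof.* The function (6) equals $1$ at $z=\mathbf 1$, and its values at the other vertices of the cube are the principal minors. It therefore vanishes at some $z\in[0,1]^n$ in case (a), and at some $z\in(0,1)^n$ in case (b). A nonzero $y$ in the kernel of $W_Q(z)$ satisfies
$$
z_iy_i^2+(1-z_i)\,y_i(Qy)_i=0\qquad\text{for all } i.
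$$
This proves (a), since $z_i=1$ forces $y_i=0$.

In case (b) it gives $y_i(Qy)_i<0$ on the support of $y$. If the support is not everything, irreducibility provides a node $v$ outside it with an out-neighbor $j$ inside. After a small change of $y_j$ we may assume $(Qy)_v\ne0$. Now give $y_v$ a sufficiently small value of the sign opposite to $(Qy)_v$. The strict inequalities then hold on a larger support. Repeat until the support is full. ∎

**Lemma 6.** *Let $y\ne0$ satisfy $y_i(Qy)_i\le0$ for all $i$. Every $x$ with the same signs and zeros as $y$ can be brought to a positive multiple of $y$ in finitely many rounds.*

*Proof.* Rescale $y$ so that $|y_i|\le|x_i|$ for all $i$. In each round, let every agent move to the point between $x_i$ and $(Qx)_i$ that is closest to $y_i$. Agents with $y_i=0$ stay at zero, and nobody passes her target.

Put $e=\|x-y\|_\infty$. If $y_i>0$, then
$$
(Qx)_i-y_i\le e+(Qy)_i-y_i\le e-y_i ,
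$$
and so $0\le\hat x_i-y_i\le(e-y_i)_+$. The case $y_i<0$ is symmetric. Thus each round either makes $e$ zero or lowers it by at least $\min_{y_i\neq0}|y_i|$. ∎

**Proof of Theorem 2.** Put $Q=W(\underline z)$. This matrix has the same links as $P$, and
$$
W_Q(z)=W\big(\underline z+(I-[\underline z])z\big).
$$
Profiles for $P$ that are at least $\underline z$ thus correspond to profiles for $Q$ in $[0,1]^n$. Those above $\underline z$ correspond to $(0,1]^n$, and those strictly between $\underline z$ and $\mathbf 1$ to $(0,1)^n$.

*Necessity.* If all principal minors of $Q$ are positive, then (6) is positive on $[0,1]^n$. If all are nonnegative, then (6) is at least $\prod_iz_i>0$ on $(0,1]^n$. In the respective cases every admissible $\Phi$ is invertible, and so differs from $\mathbf 1\mu'$.

*Sufficiency.* A connected graph that is neither bipartite nor a ring has a node of degree at least three and no proper two-coloring. Lemma 3 therefore applies to every $y\ne0$. Let $x$ be mixed and without zero entries.

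In case (i), take $y$ from Lemma 5(a). Lemmas 3 and 6 bring $x$ to a positive multiple of $y$. Since $0$ lies between $y_i$ and $(Qy)_i$ for every $i$, one more round reaches $0$. Apply Lemma 4 with $\mathcal A=[0,1]^n$.

In case (ii), Lemmas 5(b), 3 and 6 bring $x$ into the open cone
$$
\mathcal K=\{y:\ y_i(Qy)_i<0\ \text{for all } i\}.
$$
By continuity, $x$ still arrives at some $y\in\mathcal K$ after a small perturbation of all the profiles into $(0,1)^n$. The profile given by $z_i=(Qy)_i/((Qy)_i-y_i)$ lies in $(0,1)^n$ and takes this $y$ to $0$. Apply Lemma 4 with $\mathcal A=(0,1)^n$. ∎

### 4.4 Lower bounds and exceptions

**Proof of Proposition 1.** Write $P=[A\mathbf 1]^{-1}A$, where $A$ has zero diagonal and positive off-diagonal entries. Given $z$, let $\mathcal S=\{i:z_i<1\}$ and $s=|\mathcal S|$. Kernel vectors of $W(z)$ vanish outside $\mathcal S$. After scaling rows, we see that the nullity of $W(z)$ equals that of $A_{\mathcal S}+\Delta$ for some diagonal matrix $\Delta$.

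The $s\times s$ matrices of nullity $k$ form a manifold of dimension $s^2-k^2$. If $k^2>s$, its projection on the $s^2-s$ off-diagonal coordinates has measure zero. There are finitely many pairs $(\mathcal S,k)$. So for almost every $A$, and by Fubini's theorem for almost every $P$, all matrices $W(z)$ have nullity at most $\sqrt n$. Nullity is subadditive under products, and $\mathbf 1\mu'$ has nullity $n-1$. ∎

**Proof of Proposition 2.** By Theorem 2, a set indexing a suitable minor is a certificate, so both problems are in NP. For arbitrary real matrices, the hardness of testing principal minors is due to Coxson (1994). We need stochastic matrices, so we give a direct reduction from the independent set problem.

Take an undirected graph on $\{1,\dots,m\}$, with adjacency matrix $E$ and independence number $\alpha$, and an integer $1\le k\le m$. For $\mathcal I,\mathcal J\subseteq\{1,\dots,m\}$, let $h(\mathcal I,\mathcal J)$ be the sum of the entries of $I-E$ over $\mathcal I\times\mathcal J$. This sum is at most $|\mathcal I\cap\mathcal J|$ minus the number of edges within $\mathcal I\cap\mathcal J$. Hence $h\le\min\{|\mathcal I|,|\mathcal J|,\alpha\}$, and $h=\alpha$ when $\mathcal I=\mathcal J$ is a maximum independent set.

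Define
$$
G=\begin{bmatrix}3-k&\mathbf 1'\\ \mathbf 1&I-E\end{bmatrix},\qquad B=\begin{bmatrix}0&G\\0&0\end{bmatrix},\qquad N=I+B+(m+1)\mathbf 1\mathbf 1',
$$
where $G$ is indexed by $\{0,\dots,m\}$. A principal submatrix of $N$ is given by a set $\mathcal I$ of rows and a set $\mathcal J$ of columns of $G$. Since $B_{\mathcal S}^2=0$, the matrix determinant lemma gives
$$
\det N_{\mathcal S}=1-(m+1)g,\qquad g=\sum_{i\in\mathcal I,\,j\in\mathcal J}G_{ij}-|\mathcal I|-|\mathcal J| .
$$
If $0\in\mathcal I\cap\mathcal J$, then $g=h(\mathcal I\setminus\{0\},\mathcal J\setminus\{0\})-k+1$. Otherwise the bound on $h$ gives $g\le0$. As $g$ is an integer, no principal minor of $N$ vanishes, and one is negative if and only if $\alpha\ge k$.

All entries of $N$ are positive. Normalizing its rows preserves the signs of the minors and gives a stochastic matrix $Q$. We have $Q=W(\underline z)$ for $\underline z_i=Q_{ii}$ and $P_{ij}=Q_{ij}/(1-Q_{ii})$, $j\ne i$. The graph of $P$ is complete on $2m+2\ge4$ nodes, so Theorem 2 applies. ∎

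**Proof of Proposition 3.** Here $\lambda_*=\cos(\pi/n)>1/2$, so the right-hand side of (3) exceeds $1/3$.

Call $x$ *unimodal* if every set $\{i:x_i>c\}$ is an arc of the ring, possibly empty or full. This property is preserved by negation, reflection and addition of constants. Let $x$ be unimodal, $z>\frac13\mathbf 1$ and $\hat x=W(z)x$. Say that agent $i$ *yields* if $x_i\ne0$ and $x_i\hat x_i\le0$. This forces
$$
x_i(x_{i-1}+x_i+x_{i+1})<0, \tag{7}
$$
so a yielding agent has a neighbor of the opposite sign.

We claim that if two adjacent agents of opposite signs both yield, then one of them has a non-yielding neighbor of sign opposite to hers. By symmetry, let $x_i>0>x_{i+1}$. Then (7) gives $x_{i-1}<x_{i+2}$, so $x_{i-1}<0$ or $x_{i+2}>0$. By symmetry again, assume $x_{i-1}<0$. If $i-1$ yielded, (7) would also give $x_{i+1}<x_{i-2}$. For $c=\max\{x_{i-1},x_{i+1}\}$, the set $\{j:x_j>c\}$ would then contain $i$ and one of $i\pm2$, but neither of $i\pm1$. This contradicts unimodality and proves the claim.

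It follows that $x\ne0$ implies $\hat x\ne0$, since otherwise every nonzero agent would yield.

Now suppose that $x$ and $\hat x$ have no zero entries. Put $f(i)=i$ if $i$ does not yield. Otherwise let $f(i)$ be a neighbor of the opposite sign, chosen non-yielding if possible. Then $\hat x_i$ has the sign of $x_{f(i)}$. By the claim, $f$ never exchanges two neighbors, so it weakly preserves the cyclic order. Hence $\{i:\hat x_i>0\}$, the preimage of an arc, is an arc.

Apply the first conclusion to $x-c\mathbf 1$ for every $c$, and the second for all but finitely many $c$. We find that $W(z)$ maps nonconstant unimodal vectors to nonconstant unimodal vectors. Thus $\Phi\delta^1$ is never constant, and the schedule is not exact. ∎

## 5. Future works

Three questions remain open. First, the bounds on $T^*$ differ by polynomial factors, and we do not know the true order even for generic weights on the complete graph. Second, Theorem 2 leaves out bipartite graphs and rings. Its conditions are still necessary there, but Proposition 3 shows that they need not be sufficient. Third, our schedules run without memory or extra messages, but they are computed in advance from $P$ and the variances. It would be interesting to know whether agents can find one by a local or myopic rule.
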